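# Prediction-Powered Inference at the Optimal Corruption Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much corruption of the unlabeled data prediction-powered inference (PPI) can absorb. With $n$ labeled and $N\gg n$ unlabeled observations, the Roica estimator is known to keep the PPI limit law under $o(N/n)$ outliers. Under the same assumptions, we construct an estimator that keeps it under $o(N/\sqrt n)$ outliers, and we prove that beyond this order no regular, asymptotically normal estimator improves on supervised learning. When the dimension $d$ grows, the threshold for the corrupted fraction is $\sqrt{d/n}$, compared with $d/n$ for Filtering. We reach it in linear time, assuming only bounded covariance and uniform square integrability of the imputed gradients. We also find the minimax imputation error under $k$ bounded moments. For $k>2$ and corrupted fractions between the two thresholds, it is of smaller order than what either sample permits alone.

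## 1 Introduction

Semi-supervised studies usually combine two datasets of unequal quality. The labeled set is small and has been checked, while the unlabeled set is large and has not. Prediction-powered inference (Angelopoulos et al., 2023a) evaluates a pre-trained model on both and uses the difference to reduce variance. This requires the two sets to share a covariate distribution, and one corrupted record can move the estimate arbitrarily far.

Roica (Anonymous, n.d.) addresses the problem by applying a robust mean estimator to the unlabeled set. Its main theorem recovers the PPI limit law when the corrupted fraction $\epsilon$ is $o(1/n)$. The restriction arises because robust mean estimation with two moments has error of order $\sqrt\epsilon$, which must be negligible against $n^{-1/2}$. That error rate is minimax optimal, so the restriction may look unavoidable.

The minimax rate, however, concerns rules that see only the corrupted sample. We apply the same downweighting to both samples, so that whatever is removed from the unlabeled average is estimated without bias from the labeled one. In fixed dimension, ordinary clipping is enough. In high dimension, clipping loses a factor $\sqrt d$, and the weights have to be learned. We learn them in one pass, from the running discrepancy between the samples.

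The paper makes three contributions.

- **Fixed dimension.** We raise the tolerated number of outliers from $o(N/n)$ to $o(N/\sqrt n)$ with no additional assumption, and we remove the condition $n/N\to0$. The new order is sharp at every distribution for which PPI gives a gain (Theorem 1).
- **Growing dimension.** For $d=o(n)$, an imputation rule with cost $O(Nd)$ recovers the PPI expansion whenever $\epsilon=o(\sqrt{d/n})$. This is also sharp (Theorem 2).
- **Minimax rate.** We determine the optimal imputation error under $k$ moments, up to constants depending only on $k$ (Theorem 3).

## 2 Problem Formulation and Related Works

The labeled set $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ is i.i.d. from $P$, with covariate marginal $P_X$. We write $Pg=\int g\,dP$. The target is $\theta^*=\arg\min_{\theta\in\Theta}P\ell_\theta$, where $\Theta\subset\mathbb R^d$ is convex and $\ell_\theta$ is convex in $\theta$.

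**Definition 1 (Contamination).** A clean sample of size $N$ is drawn i.i.d. from $P_X$, independently of $\mathcal D$. An adversary inspects it and replaces at most $\epsilon N$ points, where $\epsilon\in(0,1]$ is a known bound. The adversary is *blind* if the clean and corrupted samples are jointly independent of $\mathcal D$. It is *informed* if it may also inspect $\mathcal D$.

The analysis of Roica treats the supervised estimate as independent of the corrupted set, which corresponds to a blind adversary.

Let $\mathbb P_n$, $\mathbb P'_N$ and $\mathbb Q_N$ be the empirical measures of the labeled, clean unlabeled and corrupted samples. Let $\phi_\theta(x)$ be an imputed gradient built from a predictor $f$. It equals $\nabla\ell_\theta(x,f(x))$ for PPI and a multiple of this for PPI++ (Angelopoulos et al., 2023b). Put $\psi=\nabla\ell_{\theta^*}$ and $\phi=\phi_{\theta^*}$. Let $\hat\theta_0$ minimize $\mathbb P_n\ell_\theta$, and let $\widehat H$, computed from $\mathcal D$, estimate the population Hessian $H$.

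When $\hat\theta_0$ is an interior point, Roica is
$$
\hat\theta^{\mathcal R}=\hat\theta_0-\widehat H^{-1}\big(\widehat\Phi^{\mathcal R}-\mathbb P_n\phi_{\hat\theta_0}\big),
$$
where $\widehat\Phi^{\mathcal R}$ is the Filtering estimate of the mean of $\phi_{\hat\theta_0}$ from the corrupted set. Theorem 1 of Anonymous (n.d.) states that, for fixed $d$, if $n/N\to0$ and $n\epsilon\to0$, then
$$
\sqrt n(\hat\theta^{\mathcal R}-\theta^*)\xrightarrow{d}\mathcal N\big(0,H^{-1}\operatorname{Cov}(\psi-\phi)H^{-1}\big).\tag{1}
$$

**Robust mean estimation.** Under bounded covariance, the optimal contamination error is of order $\sqrt\epsilon$ (Diakonikolas et al., 2017; Lugosi & Mendelson, 2021), and it is attainable in nearly linear time (Dong et al., 2019). With $k$ moments it is $\epsilon^{1-1/k}$ (Steinhardt et al., 2018). Efficient algorithms for the latter rate use further conditions, such as certifiable moment bounds (Kothari et al., 2018); see Hopkins & Li (2019) for barriers to removing them. Table 1 lists the contamination levels at which these errors are $o(\sqrt{d/n})$.

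Table 1: Contamination levels at which the imputation error is negligible, for $N\gg n$.

| Imputation rule | Condition on the imputed gradient | Tolerated $\epsilon$ |
|---|---|---|
| Filtering (Roica) | bounded covariance | $o(d/n)$ |
| Best rule using only the unlabeled set | $k$ bounded moments | $o((d/n)^{k/(2k-2)})$ |
| This paper, fixed $P$ | finite covariance | $o(n^{-1/2})$ |
| This paper, growing $d$ | bounded covariance, uniform integrability | $o((d/n)^{1/2})$ |

**Trusted and untrusted data.** The semi-verified model of Charikar et al. (2017) uses a few trusted points to choose among candidates learned from mostly corrupted data; see also Chen et al. (2025). Han et al. (2025) optimize linear combinations of two sample means under a Wasserstein shift. Chen et al. (2021) study the combination of an unbiased and a possibly biased source. For PPI with clean data, Lee & Kim (2026) study efficiency, and Xu & Sun (2026) filter predictions by their quality. To our knowledge, the thresholds and the rate proved here do not appear in this literature.

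**Ideas we borrow.** Bounded influence functions and neighborhoods of radius $n^{-1/2}$ are classical (Huber, 1964; Rieder, 1994). Our fixed-dimensional estimator applies that idea to the PPI correction. The high-dimensional update is modeled on the approachability strategy of Blackwell (1956), and online learning has also been used to analyze one-sample filters (Hopkins et al., 2020). The proofs use Gaussian smoothing as in Catoni & Giulini (2017), the standard net reduction to one dimension (see Lugosi & Mendelson, 2019), and indistinguishability under contamination as in Chen et al. (2018).

## 3 Methodology: Downweighting Both Samples

### 3.1 Fixed dimension

Let $c_M(x)=x\min(1,M/\|x\|)$ be the projection onto the ball of radius $M$. Define
$$
\hat\theta^{\rm clip}=\hat\theta_0-\widehat H^{-1}(\mathbb Q_N-\mathbb P_n)\,c_M(\phi_{\hat\theta_0}),\qquad M=(\sqrt n\,\epsilon)^{-1/2}.\tag{2}
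$$
The clipping bias is the same in both averages and cancels. Outliers change the difference by at most $2M\epsilon$.

### 3.2 The sequential imputation rule

In high dimension a typical imputed gradient has norm of order $\sqrt d$. The bound $2M\epsilon$ is then at least of order $\epsilon\sqrt d$, so we also downweight along one direction, which changes over time.

Let $W_1,\dots,W_n$ be trusted copies of a vector $W$ with mean $\Phi$, and let $\mathbb Q_N$ be the empirical measure of $N$ corrupted copies. Given a scale $\sigma$, an effective dimension $r$ and a level $M\ge1$, define for $\|u\|\le1$
$$
g_u(x)=x\,\mathbf 1\{\|x\|^2\le M\sigma^2r\}\exp\Big(-\frac{\langle u,x\rangle^2}{2M^2\sigma^2}\Big).
$$

**Algorithm 1.** Set $S_0=0$ and $q=\lceil N/n\rceil$. For $t=1,\dots,n$:

1. Set $u_t=S_{t-1}/\|S_{t-1}\|$, with $u_t=0$ if $S_{t-1}=0$.
2. Draw $q$ points independently from $\mathbb Q_N$, using fresh randomness. Call their empirical measure $\widehat{\mathbb Q}_t$.
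3. Set $S_t=S_{t-1}+\widehat{\mathbb Q}_t\,g_{u_t}-g_{u_t}(W_t)$.

Return $\widehat\Phi=n^{-1}\sum_tW_t+S_n/n$.

The cost is $O((n+N)d)$ operations, and no covariance matrix or eigenvector is computed. Outliers that keep pushing $S_t$ in one direction turn $u_t$ towards themselves, which lowers their weight.

### 3.3 The one-step estimator in growing dimension

Let $n_0=\lceil\sqrt{nd}\rceil$ and $m=n-2n_0$. Compute the supervised estimate $\bar\theta$ from the first $n_0$ labeled points, and the average $\bar\Phi$ of $\phi_{\bar\theta}$ over the next $n_0$. Run Algorithm 1 on $W=\phi_{\bar\theta}(X)-\bar\Phi$ with the remaining $m$ labeled points. Use
$$
\sigma=2\sigma_0,\qquad r=d,\qquad M=\big(\sqrt{d/n}\,/\epsilon\big)^{1/2},
$$
where $\sigma_0$ is the bound in Assumption 2 below. The estimator is
$$
\hat\theta^{\rm seq}=\hat\theta_0-\widehat H^{-1}S_m/m.\tag{3}
$$

## 4 Theoretical results

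We use one set of conditions for each asymptotic regime. All proofs are in the appendices.

**Assumption 1 (Fixed dimension).** The distribution $P$ and the dimension $d$ are fixed, and:

- (a) $\Theta$ is compact and $\theta^*$ is an interior point.
- (b) The map $\theta\mapsto P\nabla\ell_\theta$ has a nonsingular derivative $H$ at $\theta^*$, and $\widehat H=H+o_{\rm P}(1)$.
- (c) $P\|\psi\|^2+P\|\phi\|^2<\infty$.
- (d) Near $\theta^*$, the maps $\nabla\ell_\theta(x,y)$ and $\phi_\theta(x)$ are Lipschitz in $\theta$, with square-integrable constants $K_1(x,y)$ and $K_2(x)$.

**Assumption 2 (Growing dimension).** The model may depend on $n$, with $d=o(n)$ and $P\psi=0$, and:

- (a) $\|\hat\theta_0-\theta^*+H^{-1}\mathbb P_n\psi\|=o_{\rm P}(\sqrt{d/n})$, $\|H^{-1}\|_{\rm op}=O(1)$ and $\|\widehat H-H\|_{\rm op}=o_{\rm P}(1)$.
- (b) For a known constant $\sigma_0>0$, $\operatorname{Cov}(\phi_{\bar\theta})\preceq\sigma_0^2I$ with probability tending to one, and $\operatorname{tr}\operatorname{Cov}(\phi_{\bar\theta}-\phi)=o_{\rm P}(d)$. Here $\bar\theta$ is held fixed inside the covariances.
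- (c) The variables $\|\phi(X)-P\phi\|^2/d$ are uniformly integrable over $n$.

Assumption 1 is contained in the conditions used for (1). Assumption 2 concerns only clean data, and for fixed $P$ it follows from Assumption 1 with a suitable $\sigma_0$. By Jensen's inequality, part (c) holds if the centered coordinates of $\phi$ have uniformly bounded moments of some order above two. For mean estimation, with $\Theta=\mathbb R^d$ and $\phi_\theta=\theta-f$, part (a) is trivial and part (b) only asks that $f(X)$ have bounded covariance.

The main technical result is a finite-sample bound for Algorithm 1.

**Lemma 1 (Imputation error).** *Suppose $\mathbb EWW^\top\preceq\sigma^2I$ and $\mathbb E\|W\|^2\le\sigma^2r$, with $1\le r\le n$. Put $\gamma=\sqrt{r/n}$ and*
$$
\tau(M)=\frac{\mathbb E\big[\|W\|^2\mathbf 1\{\|W\|^2>M\sigma^2r\}\big]}{\sigma^2r}.
$$
*If $1\le M\le\gamma/\epsilon$, then against every blind adversary*
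$$
\mathbb E\|\widehat\Phi-\Phi\|\le\sigma\Big\{32\sqrt{r/N}+9\sqrt{M\epsilon\gamma}+\gamma\sqrt{\tau(M)+1/M}\Big\}.
$$

The contamination term is $\sqrt{M\epsilon\gamma}$, where Filtering has $\sqrt\epsilon$. The extra factor of $\gamma$ is what moves the threshold.

A lower bound at a fixed $P$ must exclude estimators such as the constant $\theta^*$. We therefore use the usual local alternatives. For bounded $h$ with $Ph=0$, let $dP_{n,h}=(1+h/\sqrt n)\,dP$, and let $\theta_{n,h}$ minimize $P_{n,h}\ell_\theta$. Under $P_{n,h}$, both clean samples are drawn from the perturbed law. The case $h=0$ is the original model.

**Theorem 1 (Sharp threshold in fixed dimension).** *Let Assumption 1 hold, and let $n\to\infty$ with $n/N\to\rho\in[0,\infty)$.*

*(a) Suppose $\sqrt n\,\epsilon\to0$. For every $h$ and every sequence of informed adversaries, under $P_{n,h}$,*
$$
\sqrt n(\hat\theta^{\rm clip}-\theta_{n,h})\xrightarrow{d}\mathcal N(0,V_\rho),\qquad V_\rho=H^{-1}\{\operatorname{Cov}(\psi-\phi)+\rho\operatorname{Cov}(\phi)\}H^{-1}.
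$$

*(b) Suppose $\sqrt n\,\epsilon\not\to0$. Let $T_n$ be any estimator such that $\sqrt n(T_n-\theta_{n,h})\xrightarrow{d}\mathcal N(0,V)$ under $P_{n,h}$, for every $h$ and every sequence of blind adversaries. Then $V\succeq H^{-1}\operatorname{Cov}(\psi)H^{-1}$, the supervised covariance.*

Taking $h=0$ and $\rho=0$ in (a) gives the limit (1) with $\sqrt n$ times as many outliers.

For inference, let $\widehat V$ be the plug-in estimate of $V_\rho$ that uses $\widehat H$, $n/N$ and the labeled sample covariances at $\hat\theta_0$. It is consistent by Assumption 1. If $V_\rho$ is nonsingular, then under the conditions of (a),
$$
\mathcal C_\alpha=\big\{\theta:\ n(\hat\theta^{\rm clip}-\theta)^\top\widehat V^{-1}(\hat\theta^{\rm clip}-\theta)\le\chi^2_{d,1-\alpha}\big\}
$$
has asymptotic coverage $1-\alpha$ and the same first-order volume as the clean-data PPI region.

**Theorem 2 (Sharp threshold in growing dimension).** *Let $d=o(n)$ and $n/N\to0$.*

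*(a) Suppose Assumption 2 holds and $\epsilon=o(\sqrt{d/n})$. Against every sequence of blind adversaries,*
$$
\big\|\hat\theta^{\rm seq}-\theta^*+H^{-1}(\mathbb P_n-P)(\psi-\phi)\big\|=o_{\rm P}\big(\sqrt{d/n}\big).\tag{4}
$$

*(b) If $\epsilon\ne o(\sqrt{d/n})$, no estimator satisfies (4) for all blind adversaries and all sequences of mean estimation problems obeying Assumption 2.*

The linear term in (4) is the first-order error of PPI with infinitely many clean unlabeled points. In particular, for each $\eta>0$, all but $o_{\rm P}(d)$ coordinates of $\sqrt n(\hat\theta^{\rm seq}-\theta^*)$ lie within $\eta$ of the corresponding coordinates of that oracle term.

Finally, we determine the best possible imputation error at every contamination level. Let $\mathcal P_k$ be the set of laws on $\mathbb R^d$ with $\mathbb E|\langle u,W-\mathbb EW\rangle|^k\le1$ for all unit vectors $u$. The task is to estimate $\Phi=\mathbb EW$ from $n$ trusted and $N$ corrupted copies.

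**Theorem 3 (Minimax imputation error).** *Let $k\ge2$, $\max(d,2)\le n\le N$, and*
$$
\mathfrak r_k=\sqrt{\frac dN}+\min\Big\{\epsilon^{1-1/k},\ \ \epsilon^{1-2/k}\Big(\frac dn\Big)^{1/k},\ \ \sqrt{\frac dn}\Big\}.
$$
*There are constants $C_k,c_k>0$, depending only on $k$, with the following properties.*

*(a) Some estimator has expected Euclidean error at most $C_k\mathfrak r_k$ for every law in $\mathcal P_k$ and every informed adversary.*

*(b) For every estimator, possibly randomized, some law in $\mathcal P_k$ and some blind adversary make the error at least $c_k\mathfrak r_k$ with probability at least $1/6$.*

The three terms in the minimum are active for $\epsilon\le d/n$, for $d/n\le\epsilon\le\sqrt{d/n}$, and for $\epsilon\ge\sqrt{d/n}$, respectively. The first is the rate of the corrupted sample alone, and the last is that of the trusted sample alone. For $k>2$, the middle term beats both inside its range.

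For $k=2$ the minimum is $\min(\sqrt\epsilon,\sqrt{d/n})$. Hence Assumption 2(c) cannot simply be dropped when the law varies with $n$. For a fixed law, which is the setting of (1), it holds automatically.

## 5 Concluding Remarks

PPI keeps its first-order accuracy up to a corrupted fraction $o(\sqrt{d/n})$, and in the worst case no further. Gains observed at a constant contamination level must therefore come from special features of the outliers, such as their separation from the clean data.

Several questions remain. Algorithm 1 reaches the optimal threshold, but its guarantee is weaker than the rate of Theorem 3 and requires a blind adversary. The estimator behind Theorem 3 has neither limitation, but takes time exponential in $d$. Expansion (4) holds in Euclidean norm and does not by itself calibrate a $\chi^2_d$ region when $d$ grows. All our procedures use an upper bound on the contamination level, and we have not analyzed its selection by cross-validation.

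## References

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023a.

A. N. Angelopoulos, J. C. Duchi, and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023b.

Anonymous. Robust prediction-powered inference under data corruption. Manuscript under review, n.d.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46, 2018.

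S. Chen, B. Zhang, and T. Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522, 2021.

Z. Chen, S. Compton, D. Kane, and J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.

Y. Dong, S. B. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

B. Han, D. Akhtiamov, R. Ghane, and B. Hassibi. Robust mean estimation with auxiliary samples. arXiv:2501.18095, 2025.

S. B. Hopkins and J. Li. How hard is robust mean estimation? *COLT*, 2019.

S. B. Hopkins, J. Li, and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. arXiv:2007.15839, 2020.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

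P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

S. Y. Lee and J. K. Kim. Statistical optimality of prediction-powered inference. arXiv:2606.08730, 2026.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19, 2019.

G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 49, 2021.

H. Rieder. *Robust Asymptotic Statistics*. Springer, 1994.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

S. Xu and W. W. Sun. Do more predictions improve statistical inference? Filtered prediction-powered inference. arXiv:2602.10464, 2026.

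## A Proof of Lemma 1

Rescale so that $\sigma=1$. In this appendix $P$ denotes the law of $W$. The adversary can make the directions $u_t$ depend on the clean unlabeled points, so we first bound the sampling error uniformly in $u$.

**Lemma 2.** *The variable $B=\sup_{\|u\|\le1}\|(\mathbb P'_N-P)g_u\|$ satisfies $\mathbb EB\le10\sqrt{r/N}$.*

*Proof.* Put $\lambda=\sqrt{r/N}$. For $u,v$ in the unit ball, let $\pi_{u,v}=\mathcal N(u,I/(2r))\otimes\mathcal N(v,I/(2r))$ be a law for a pair $(\alpha,\beta)$. Then $\mathrm{KL}(\pi_{u,v}\|\pi_{0,0})\le2r$.

For $\|x\|^2\le Mr$, put $a_x^2=M^2-\|x\|^2/(2r)\ge M^2/2$ and
$$
F_{\alpha,\beta}(x)=\frac M{a_x}\exp\Big(-\frac{\langle\alpha,x\rangle^2}{2a_x^2}\Big)\langle\beta,x\rangle .
$$
Put $F_{\alpha,\beta}(x)=0$ for all other $x$. Since $\langle\alpha,x\rangle$ is normal with mean $\langle u,x\rangle$ and variance $M^2-a_x^2$, Gaussian convolution gives
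$$
\int F_{\alpha,\beta}(x)\,d\pi_{u,v}=\langle v,g_u(x)\rangle .
$$
Also $|F_{\alpha,\beta}(x)|\le\sqrt2\,|\langle\beta,x\rangle|$, so $\int PF^2\,d\pi_{u,v}\le2(1+\tfrac12)=3$. Decompose
$$
\langle v,(\mathbb P'_N-P)g_u\rangle=\int\{\mathbb P'_N\min(F,1/\lambda)-PF\}\,d\pi_{u,v}+\int\mathbb P'_N(F-1/\lambda)_+\,d\pi_{u,v}=:\mathrm I+\mathrm{II}.
$$

For term I, define
$$
\Gamma(\alpha,\beta)=N\lambda\{\mathbb P'_N\min(F,1/\lambda)-PF\}-N\lambda^2PF^2 .
$$
The inequality $e^{\min(y,1)}\le1+y+y^2$ holds for all real $y$ and gives $\mathbb Ee^{\Gamma(\alpha,\beta)}\le1$. By the variational formula for relative entropy, for all $u,v$,
$$
\int\Gamma\,d\pi_{u,v}\le2r+\log\int e^\Gamma\,d\pi_{0,0}.
$$
The logarithm has nonpositive expectation by Jensen's inequality. Therefore $\mathbb E\sup_{u,v}\mathrm I\le3\lambda+2r/(N\lambda)=5\lambda$.

For term II, let $\kappa(y)=(\sqrt2|y|-1/(2\lambda))_+$. This function is $\sqrt2$-Lipschitz and satisfies $\kappa(y)\le\lambda y^2$. We have
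$$
(F_{\alpha,\beta}(x)-1/\lambda)_+\le\kappa(\langle v,x\rangle)+\kappa(\langle\beta-v,x\rangle).
$$
The contribution of the second summand does not depend on $(u,v)$, and its expectation is at most $\lambda\,\mathbb E\|W\|^2/(2r)\le\lambda/2$. For the first summand, use symmetrization and the contraction principle (Boucheron et al., 2013, Chapter 11). With independent signs $\xi_j$ and the clean unlabeled points $W'_j$,
$$
\mathbb E\sup_v\mathbb P'_N\kappa(\langle v,\cdot\rangle)\le\lambda+2\sqrt2\,\mathbb E\Big\|\frac1N\sum_j\xi_jW'_j\Big\|\le(1+2\sqrt2)\lambda .
$$
The three bounds sum to less than $10\lambda$. □

*Proof of Lemma 1.* Let $\mathcal F_0$ be generated by the clean and corrupted unlabeled samples. Let $\mathcal F_t$ also include $W_1,\dots,W_t$ and the first $t$ batches. Write $\mathbb E_0=\mathbb E(\cdot\mid\mathcal F_0)$ and $g_t=g_{u_t}$. The function $g_t$ is determined by $\mathcal F_{t-1}$. Because the adversary is blind, $W_t$ is independent of $\mathcal F_{t-1}$.

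Define
$$
D_t=\sum_{s\le t}(\widehat{\mathbb Q}_s-P)g_s,\qquad Z_t=\sum_{s\le t}\{g_s(W_s)-Pg_s\}.
$$
Then $D_t=S_t+Z_t$, and
$$
\widehat\Phi-\Phi=\frac{D_n}n+\frac1n\sum_{t=1}^n\big\{W_t-g_t(W_t)-(\Phi-Pg_t)\big\}.\tag{5}
$$

*Step 1: the downweighted part.* Since $(1-e^{-y})^2\le y$ for $y\ge0$, every $\|u\|\le1$ satisfies
$$
\mathbb E\|W-g_u(W)\|^2\le r\tau(M)+Mr\,\frac{\mathbb E\langle u,W\rangle^2}{2M^2}\le r\{\tau(M)+1/M\}.
$$
The summands in (5) are martingale differences. Their average therefore has expected norm at most $\gamma\sqrt{\tau(M)+1/M}$.

*Step 2: the drift caused by outliers.* The vector $g_u(x)$ is $x$ times a scalar in $[0,1]$. Hence, for $t\le n$ and each fixed $x$, the martingale $Z_t$ satisfies
$$
\mathbb E_0\|Z_t\|^2\le nr,\qquad\mathbb E_0\langle Z_t,x\rangle^2\le n\|x\|^2.\tag{6}
$$
The signed measure $\nu=\mathbb Q_N-\mathbb P'_N$ is $\mathcal F_0$-measurable, and $|\nu|$ has total mass at most $2\epsilon$. Moreover, $S_{t-1}=\|S_{t-1}\|u_t$, and $|\langle u,g_u(x)\rangle|\le\sup_y|y|e^{-y^2/(2M^2)}\le M$. It follows that
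$$
\begin{aligned}
\langle D_{t-1},\nu g_t\rangle&=\langle S_{t-1},\nu g_t\rangle+\langle Z_{t-1},\nu g_t\rangle\\
&\le2M\epsilon\big(\|D_{t-1}\|+\|Z_{t-1}\|\big)+\int_{\|x\|^2\le Mr}|\langle Z_{t-1},x\rangle|\,d|\nu|(x).
\end{aligned}
$$
The last integral no longer involves the adaptive weights, so (6) applies inside it. Its conditional expectation is at most $2\epsilon\sqrt{Mnr}\le2M\epsilon\sqrt{nr}$. With $y_t=\mathbb E_0\|D_t\|^2$, we obtain
$$
\mathbb E_0\langle D_{t-1},\nu g_t\rangle\le2M\epsilon\sqrt{y_{t-1}}+4M\epsilon\sqrt{nr}.\tag{7}
$$

*Step 3: the recursion.* Given $\mathcal F_{t-1}$, the increment $D_t-D_{t-1}$ has mean $\nu g_t+(\mathbb P'_N-P)g_t$, whose norm is at most $2\epsilon\sqrt{Mr}+B$. Its total variance is at most $\mathbb Q_N\|g_t\|^2/q\le J/q$, where
$$
J=\mathbb P'_N\|\cdot\|^2+\epsilon Mr .
$$
Since $M\epsilon\le1$, we have $\mathbb EJ\le2r$. Expanding $\|D_t\|^2$ and using (7) gives
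$$
y_t\le y_{t-1}+2(B+2M\epsilon)\sqrt{y_{t-1}}+8M\epsilon\sqrt{nr}+\big(B+2\epsilon\sqrt{Mr}\big)^2+J/q .
$$
Let $z=\max_{t\le n}\sqrt{y_t}/n$. Sum over $t$, divide by $n^2$ and use $nq\ge N$:
$$
z^2\le2(B+2M\epsilon)z+8M\epsilon\gamma+\big(B+2\epsilon\sqrt{Mr}\big)^2/n+J/N .
$$
For $a,b\ge0$, the inequality $z^2\le az+b$ implies $z\le a+\sqrt b$. Hence
$$
z\le3B+4M\epsilon+\sqrt{8M\epsilon\gamma}+2\epsilon\sqrt M\gamma+\sqrt{J/N}.
$$
From $M\ge1$ and $M\epsilon\le\gamma\le1$ we get $\epsilon\sqrt M\gamma\le M\epsilon\le\sqrt{M\epsilon\gamma}$. Lemma 2 now yields
$$
\mathbb E\|D_n\|/n\le\mathbb Ez\le32\sqrt{r/N}+9\sqrt{M\epsilon\gamma}.
$$
Together with (5) and Step 1, this proves the lemma. □

## B Proof of Theorem 1

Both lower bounds use the following coupling. Here $\mathrm{TV}$ denotes total variation distance.

**Lemma 3.** *If $\mathrm{TV}(Q,Q_0)\le t\le1$, a blind adversary can turn $N$ i.i.d. draws from $Q$ into a sample whose law is within $\Pr\{\mathrm{Bin}(N,t)>\epsilon N\}$ of $Q_0^N$ in total variation.*

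*Proof.* Independently couple each draw maximally with a draw from $Q_0$. Output the coupled sample if it differs from the original in at most $\epsilon N$ places. Otherwise change nothing. □

**Preliminaries.** By Assumption 1, the convex functions $v\mapsto nP_{n,h}(\ell_{\theta^*+v/\sqrt n}-\ell_{\theta^*})$ converge pointwise to $\tfrac12v^\top Hv+v^\top P(h\psi)$. The limit has a unique minimizer, so the minimizers converge:
$$
\sqrt n(\theta_{n,h}-\theta^*)\to-H^{-1}P(h\psi).\tag{8}
$$
Convexity gives consistency of $\hat\theta_0$. Theorem 5.21 of van der Vaart (1998) then gives
$$
\hat\theta_0-\theta^*=-H^{-1}\mathbb P_n\psi+o_{\rm P}(n^{-1/2}).\tag{9}
$$
Let $\Lambda_n=dP_{n,h}^n/dP^n$ and $s^2=Ph^2$. A Taylor expansion shows that $\log\Lambda_n\xrightarrow{d}\mathcal N(-s^2/2,s^2)$ under $P^n$. Thus $P_{n,h}^n$ is contiguous to $P^n$, and both (9) and the consistency of $\widehat H$ also hold under $P_{n,h}$.

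*Proof of (a).* Write $\bar P=P_{n,h}$, so that $\bar P\le2P$ for large $n$. We simplify the correction in (2) in three steps.

First, for every adversary and every $\theta$,
$$
\|(\mathbb Q_N-\mathbb P'_N)c_M(\phi_\theta)\|\le2M\epsilon=o(n^{-1/2}).
$$

Second, $c_M$ is 1-Lipschitz. For small $\delta$ and $\|\theta-\theta^*\|\le\delta$, the coordinates of $c_M(\phi_\theta)-c_M(\phi)$ are therefore $K_2$-Lipschitz in $\theta$, with envelope $\delta K_2$. The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35), applied to each clean sample, gives
$$
\mathbb E\sup_{\|\theta-\theta^*\|\le\delta}\big\|(\mathbb P'_N-\mathbb P_n)\{c_M(\phi_\theta)-c_M(\phi)\}\big\|\le C\delta\,(n^{-1/2}+N^{-1/2}).
$$
The constant $C$ depends only on $d$ and $PK_2^2$. Since $\hat\theta_0$ is consistent and $\delta$ is arbitrary, replacing $\hat\theta_0$ by $\theta^*$ costs $o_{\rm P}(n^{-1/2})$.

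Third, because $M\to\infty$,
$$
\mathbb E\|(\mathbb P'_N-\mathbb P_n)\{\phi-c_M(\phi)\}\|^2\le2\big(n^{-1}+N^{-1}\big)P\big[\|\phi\|^2\mathbf 1\{\|\phi\|>M\}\big]=o(1/n).
$$

These steps show that $(\mathbb Q_N-\mathbb P_n)c_M(\phi_{\hat\theta_0})=(\mathbb P'_N-\mathbb P_n)\phi+o_{\rm P}(n^{-1/2})$. Using (8), (9) and $\sqrt n\,\bar P\psi=P(h\psi)$, we get
$$
\sqrt n(\hat\theta^{\rm clip}-\theta_{n,h})=-H^{-1}\sqrt n\,\big\{(\mathbb P_n-\bar P)(\psi-\phi)+(\mathbb P'_N-\bar P)\phi\big\}+o_{\rm P}(1).
$$
The two averages are independent. Since $d\bar P/dP\to1$ uniformly, the covariances converge and Lindeberg's condition holds. The limit is $\mathcal N(0,V_\rho)$. □

*Proof of (b).* Pass to a subsequence on which $\sqrt n\,\epsilon\ge c>0$. Along it, $\epsilon N\to\infty$. Take $h$ with $\|h\|_\infty\le c$. The covariate marginals of $P_{n,h}$ and $P$ are then within $\epsilon/2$ in total variation. By Lemma 3 and Chebyshev's inequality, a blind adversary under $P_{n,h}$ can make the law of the unlabeled sample $o(1)$-close to $P_X^N$.

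Compare this experiment with the uncorrupted experiment under $P$. The total variation distance between the two laws of the full data is at most
$$
\mathbb E_{P^n}(1-\Lambda_n)_++o(1)\ \to\ \mathrm{TV}\big(\mathcal N(0,1),\mathcal N(s,1)\big).
$$
Fix $a\in\mathbb R^d$, and put $v=a^\top Va$ and $b=-a^\top H^{-1}P(h\psi)$. By hypothesis and (8), the statistic $\sqrt n\,a^\top(T_n-\theta^*)$ has limit $\mathcal N(0,v)$ in the uncorrupted experiment and $\mathcal N(b,v)$ in the other.

Total variation cannot increase under a statistic, and it is lower semicontinuous under weak convergence. Hence
$$
\mathrm{TV}\big(\mathcal N(0,v),\mathcal N(b,v)\big)\le\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(s,1)\big).
$$
This forces $b^2\le vs^2$, including when $v=0$. In other words,
$$
\{P(h\,a^\top H^{-1}\psi)\}^2\le(a^\top Va)\,Ph^2 .
$$
The inequality is homogeneous in $h$, so it holds for all bounded mean-zero $h$. By density it holds for all mean-zero $h\in L^2(P)$. Taking $h=a^\top H^{-1}\psi$ completes the proof. □

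## C Proof of Theorem 2

*Proof of (a).* Put $\gamma=\sqrt{d/n}$. Since $d=o(n)$, we have $d=o(n_0)$ and $n_0=o(n)$.

Condition on the first $2n_0$ labeled points. The remaining labeled points are still i.i.d. and independent of both unlabeled samples. By Assumption 2(b), $\|P\phi_{\bar\theta}-\bar\Phi\|^2=O_{\rm P}(d/n_0)=o_{\rm P}(1)$. So, with probability tending to one, $PWW^\top\preceq\sigma^2I$ and $P\|W\|^2\le\sigma^2d$.

Write $W=W^*+\Delta$ with $W^*=\phi-P\phi$. Assumption 2(b) also gives $P\|\Delta\|^2=o_{\rm P}(d)$. For every $t>0$,
$$
\|W\|^2\mathbf 1\{\|W\|^2>t\}\le4\|W^*\|^2\mathbf 1\{4\|W^*\|^2>t\}+4\|\Delta\|^2 .
$$
Since $M\to\infty$, Assumption 2(c) implies $\tau(M)=o_{\rm P}(1)$.

We have $M\epsilon=\gamma/M$, so for large $n$ Lemma 1 applies conditionally, with $m$ in place of $n$. Each of its three terms is $o_{\rm P}(\gamma)$. By the conditional Markov inequality, $\|\widehat\Phi-PW\|=o_{\rm P}(\gamma)$.

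Let $\mathbb P_m$ be the empirical measure of the last $m$ labeled points. Then
$$
S_m/m=(\widehat\Phi-PW)-(\mathbb P_m-P)\Delta-(\mathbb P_m-\mathbb P_n)\phi-(\mathbb P_n-P)\phi .
$$
The second term has conditional mean square at most $P\|\Delta\|^2/m=o_{\rm P}(\gamma^2)$. The third has mean square $(1/m-1/n)P\|W^*\|^2=o(\gamma^2)$, because Assumption 2(c) gives $P\|W^*\|^2=O(d)$. Thus, in Euclidean norm,
$$
S_m/m=-(\mathbb P_n-P)\phi+o_{\rm P}(\gamma)=O_{\rm P}(\gamma).
$$
Substituting into (3) and applying Assumption 2(a) proves (4). □

*Proof of (b).* Let $X$ have a law in $\mathcal P_4$, let $f(x)=x$, and let $Y=X+\zeta$ with $\zeta\sim\mathcal N(0,I)$ independent of $X$. Every sequence of such mean estimation problems satisfies Assumption 2 with $\sigma_0=1$, and $\psi-\phi=-\zeta$.

If $T_n$ satisfied (4), then $T_n-\mathbb P_n\zeta$ would be a randomized estimator of $\mathbb EX$ with error $o_{\rm P}(\gamma)$ along every such sequence. On a subsequence with $\epsilon\ge c\gamma$, however, $\mathfrak r_4\ge\min(\epsilon,\gamma)\ge\min(c,1)\gamma$. This contradicts Theorem 3(b). □

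## D Proof of Theorem 3

Put $\gamma=\sqrt{d/n}$ and $\lambda=\sqrt{d/N}$, so that $\lambda\le\gamma\le1$.

*Proof of (a).* If $\epsilon>\gamma$, use the trusted sample mean, whose expected error is at most $\gamma$. Assume from now on that $\epsilon\le\gamma$.

Let $\bar W$ be the mean of the first $\lfloor n/2\rfloor$ trusted points, and let $\mathbb P^{(2)}$ be the empirical measure of the others. Put $s=1+\|\bar W-\Phi\|$. Jensen's inequality and the Marcinkiewicz–Zygmund inequality give
$$
\mathbb E\|\bar W-\Phi\|^k\le d^{k/2-1}\sum_{j=1}^d\mathbb E|\bar W_j-\Phi_j|^k\le C_k\gamma^k ,
$$
so $\mathbb Es^k\le C_k$. Conditionally on $\bar W$, the variable $U_u=\langle u,W-\bar W\rangle$ satisfies $\mathbb E|U_u|^k\le s^k$ for each unit vector $u$.

Let $\mathcal U$ be a $1/2$-net of the unit sphere with at most $5^d$ points. For levels $0<a\le b$ and $u\in\mathcal U$, define
$$
\hat\mu_u=\langle u,\bar W\rangle+\mathbb Q_N\,c_a(U_u)+\mathbb P^{(2)}\{c_b(U_u)-c_a(U_u)\}.
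$$
Let $\widehat\Phi$ minimize $\max_{u\in\mathcal U}|\langle u,z\rangle-\hat\mu_u|$ over $z\in\mathbb R^d$. By the net property and the triangle inequality,
$$
\|\widehat\Phi-\Phi\|\le4\max_{u\in\mathcal U}|\hat\mu_u-\langle u,\Phi\rangle| .
$$

We use the following consequence of Bernstein's inequality and a union bound. For at most $5^d$ functions bounded by $L$ and with variances at most $v$, the expected largest deviation of their averages over $m$ i.i.d. points is at most $C(\sqrt{vd/m}+Ld/m)$.

Conditionally on $\bar W$, the maximal error has four sources.

- Contamination contributes at most $2a\epsilon$, whatever the adversary knows.
- The clean unlabeled average contributes at most $C(s\lambda+a\lambda^2)$ in expectation.
- The trusted average contributes nothing if $a=b$. Otherwise it contributes at most $C(s^{k/2}a^{1-k/2}\gamma+b\gamma^2)$ in expectation, because $\mathbb E[U_u^2\mathbf 1\{|U_u|>a\}]\le s^ka^{2-k}$.
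- Clipping at $b$ causes a bias of at most $s^kb^{1-k}$.

Taking expectations over $\bar W$,
$$
\mathbb E\|\widehat\Phi-\Phi\|\le C_k\Big[\lambda+a(\epsilon+\lambda^2)+b^{1-k}+\mathbf 1\{a<b\}\big(\gamma a^{1-k/2}+b\gamma^2\big)\Big].
$$

If $\epsilon\le\gamma^2$, take $a=b=\max(\epsilon,\lambda^2)^{-1/k}$. Since $\lambda^{2-2/k}\le\lambda$, the bound is at most $C_k(\lambda+\epsilon^{1-1/k})$.

If $\gamma^2<\epsilon\le\gamma$, take $a=(\gamma/\epsilon)^{2/k}$ and $b=\gamma^{-2/k}$. Then $a<b$ and $\lambda^2\le\epsilon$, and
$$
\gamma a^{1-k/2}=a\epsilon=\epsilon^{1-2/k}\gamma^{2/k},\qquad b^{1-k}=b\gamma^2=\gamma^{2-2/k}\le a\epsilon .
$$
In both cases the bound is at most $C_k\mathfrak r_k$. □

*Proof of (b).* Let $p,\eta\in(0,1]$. With $\xi$ standard normal, put $b_k=\tfrac12\{\mathbb E(|\xi|+1)^k\}^{-1/k}$ and $A=b_kp^{-1/k}$. For $\omega\in\{-1,1\}^d\cup\{0\}$, define
$$
P_\omega=(1-p)\delta_0+p\,\mathcal N\Big(\frac{A\eta\,\omega}{8\sqrt d},\,A^2I\Big).
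$$
Under $P_\omega$, every unit vector $u$ satisfies $\mathbb E|\langle u,W\rangle|^k\le2^{-k}$, so $P_\omega\in\mathcal P_k$. The mean is $L\omega/\sqrt d$, where $L=b_kp^{1-1/k}\eta/8$. For sign vectors $\omega,\omega'$ that differ in one coordinate,
$$
\mathrm{KL}(P_\omega\|P_{\omega'})=\frac{p\eta^2}{32d},\qquad\mathrm{TV}(P_\omega,P_0)\le\frac{p\eta}{16}.
$$

Suppose that, for every such pair, the laws of the observed data are within $1/4$ in total variation. We apply Assouad's argument. Draw $\omega$ uniformly from $\{-1,1\}^d$ and guess it by the coordinate signs of the estimator. Each sign is wrong with probability at least $3/8$. The fraction of wrong signs lies in $[0,1]$, so it is at least $1/4$ with probability at least $1/6$. On that event the estimation error is at least $L/2$. The same probability bound then holds for some fixed $\omega$.

It remains to arrange the total variation condition, which we do in two ways.

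First take $(p,\eta)=(1,\lambda)$ and no corruption. The divergence between the neighboring laws of all $n+N\le2N$ observations is at most $1/16$, and Pinsker's inequality gives the condition. Here $L=b_k\lambda/8$.

Next take
$$
(p,\eta)=\begin{cases}(\epsilon,\ 1),&\epsilon\le\gamma^2,\\ (\epsilon^2/\gamma^2,\ \gamma^2/\epsilon),&\gamma^2<\epsilon\le\gamma,\\ (1,\ \gamma),&\epsilon>\gamma.\end{cases}
$$
In each case $p\eta\le\epsilon$ and $p\eta^2\le\gamma^2$. By Lemma 3 and Markov's inequality, a blind adversary under $P_\omega$ can bring the law of the unlabeled sample within $1/16$ of $P_0^N$. Neighboring unlabeled laws are therefore within $1/8$ of each other. Neighboring trusted laws have divergence at most $1/32$, so they are also within $1/8$. The two samples are independent, and the condition follows. In the three cases, $8L/b_k$ equals $\epsilon^{1-1/k}$, $\epsilon^{1-2/k}\gamma^{2/k}$ and $\gamma$, respectively.

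One of the two constructions has $L\ge b_k\mathfrak r_k/16$. This proves (b) with constant $b_k/32$. □
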